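# ONE SWITCH PER BLOCK: A SHORT PROOF OF LONG-RUN OPTIMALITY AGAINST HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that, in every finite game against full-history Hedge with learning rate $t^{-\alpha}$, one computable strategy maximizes the lower limit of expected average payoff. We give a short, self-contained proof. Our strategy takes the candidate switching times $2^{k!}$, groups them into blocks of doubling size, and changes its plan at one uniformly chosen candidate in each block. A switch can do substantial harm only until the next candidate time. At any given horizon, therefore, only one candidate is harmful, and it is unlikely to have been chosen. The proof consists of this observation and two elementary lemmas. The same lemmas also recover the guarantee for the original sparse-refresh construction.

## 1 INTRODUCTION

A strategist who knows the opponent's learning rule can find a nearly optimal plan for any finite horizon by exhaustive search. The difficulty is to join such plans into one infinite strategy. A plan adopted after round $s$ meets a learner shaped by the earlier plans. Against Hedge with rate $t^{-\alpha}$, the resulting loss can last for about $s^{1/\alpha}$ rounds, and a lower-limit objective detects any loss that keeps recurring.

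Anonymous (2026, Theorem 4) overcomes this by replacing plans at random times. In that construction, a coin is tossed at each round $2^j$, and a plan expires if it is not replaced in time. The coins must succeed often enough to prevent expiry and rarely enough to allow recovery, which leads to probabilities of order $1/(j\sqrt{\log j})$. The proof also uses a description of the value through deficit budgets, a certified linear-programming planner, and a weighted account of planning errors.

We keep the random replacement and change the schedule so that nothing has to be balanced. Each block contains exactly one switch, so the last round at which a plan might be needed is known in advance, and no plan expires. The candidate times are far enough apart that recovery takes a single step of the schedule.

**Contributions.** First, we prove the existence of a computable optimal strategy under the original assumptions. The only probability estimate needed is that a uniform draw from $2^j$ values equals a given one with probability $2^{-j}$. Second, we deduce from the same lemmas the guarantee for the original schedule, with every planning tolerance. No outside result is used in either proof.

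## 2 Problem Formulation and Related Work

### 2.1 Repeated-Game Model

**Game and information.** The strategist has actions $[m]=\{1,\dots,m\}$ and payoff matrix $A\in[0,1]^{m\times n}$. The learner has actions $[n]$ and payoff matrix $B\in\mathbb R^{m\times n}$. In round $t$ they draw $a_t$ and $b_t$, independently given the past, and both actions are then revealed.

**Hedge update.** For a prior $q$ with positive entries and an exponent $0<\alpha<1$, the law of $b_t$ given the past is

$$p_t(b)=\frac{q_b\exp\big(t^{-\alpha}\sum_{u<t}B_{a_ub}\big)}{\sum_{d}q_d\exp\big(t^{-\alpha}\sum_{u<t}B_{a_ud}\big)}.\tag{1}$$

The learner is never reset. The data $A,B,q,\alpha$ are known and computable, meaning that they can be approximated to any requested accuracy.

### 2.2 Long-Run Objective

For a behavioral strategy $\pi$, which may randomize and may use the whole history, put

$$F_T(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=1}^TA_{a_tb_t},\qquad J(\pi)=\liminf_{T\to\infty}F_T(\pi),\qquad V=\sup_\pi J(\pi).\tag{2}$$

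The goal is a strategy with $J=V$ that selects each action by a finite computation using finitely many fair bits.

### 2.3 Related Work

**Strategizing against learning rules.** Deng et al. (2019) study the payoffs obtainable against no-regret learners. Finite-horizon planning against such learners is treated by Assos et al. (2024) and by Su & Vlatakis-Gkaragkounis (2026).

**Long-run optimality against Hedge.** The theorem proved here is due to Anonymous (2026), whose proof is the only earlier one we know. We take four ideas from that paper: reducing strategies to random action sequences, playing finite plans at their original round indices, bounding the effect of an inherited history, and randomizing the replacement times. Our Lemma 2 is a version of its Lemma 13.

**Joining finite plans.** Renault (2011) builds $\varepsilon$-optimal plays in dynamic programming from finite plays that maximize the worst of several running averages. Our planning score is of this type. Ryabko & Hutter (2008) attain optimal average reward in environments where recovery from $s$ rounds costs $o(s)$. Recovery against Hedge can be much slower.

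**Random shifts.** Choosing one of many candidate cuts, so that any fixed location is rarely near the chosen cut, is the shifting technique of Hochbaum & Maass (1985) and Baker (1994).

**Focus of this work.** Our contribution is the block schedule, which applies shifting to the switching times, and the shorter proof that results.

## 3 Proposed Method

The construction has two steps. We first select finite plans, and then decide when each is played.

### 3.1 Step 1: Select Finite Plans by Exhaustive Search

**Payoff of a word.** For a word $w\in[m]^H$, let $p_t^w$ be (1) evaluated with $a_u=w[u]$. For $T\le H$, define

$$f_T(w)=\frac1T\sum_{t=1}^T\sum_bA_{w[t],b}\,p_t^w(b)\in[0,1].\tag{3}$$

This number is computable from $w$ and $T$. Given the past and $a_t$, the action $b_t$ has law $p_t$, which depends only on the strategist's earlier actions. Hence every strategy satisfies

$$F_T(\pi)=\mathbb E_\pi f_T(a_1\cdots a_T).\tag{4}$$

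For a law $\mu$ on $[m]^H$, we accordingly write $F_T(\mu)=\mathbb E_{w\sim\mu}f_T(w)$.

**The search.** Given integers $0\le j<H$, assign to each law $\mu$ on $[m]^H$ the score

$$\min_{j<T\le H}F_T(\mu).\tag{5}$$

Consider all lists of $D=2^{mH+j}$ words from $[m]^H$, with repetitions allowed. Identify each list with the law of a uniformly chosen entry. Compute a rational approximation of each list's score with error at most $2^{-j}$, and let $\mathrm{Plan}(j,H)$ be the first list with the largest approximation.

### 3.2 Step 2: Switch Once in Each Block

For $k\ge1$ and $j\ge0$, set

$$\tau_k=2^{k!},\qquad H_j=\tau_{2^{j+2}}.\tag{6}$$

For each $j\ge0$, draw an index $K_j$ uniformly from the block $\{2^j,\dots,2^{j+1}-1\}$ and a word $W_j$ from $\mathrm{Plan}(j,H_j)$. All these draws are independent of each other and of the learner's sampling.

The strategy $\pi^\star$ plays action 1 in the first $\tau_{K_0}=2$ rounds. After that it plays

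$$a_t=W_j[t]\qquad\text{for }\ \tau_{K_j}<t\le\tau_{K_{j+1}}.\tag{7}$$

Every round in (7) satisfies $j<t\le H_j$, because $K_j\ge2^j$ and $K_{j+1}<2^{j+2}$. Each word is thus used only inside the window on which its plan was scored.

## 4 Theoretical Guarantees

We state the two lemmas, the main theorem, and the guarantee for the original construction. Appendix A contains the full proofs.

### 4.1 Finite Plans Compete with Every Strategy

**Lemma 1 (Finite planning).** *Let $\mu=\mathrm{Plan}(j,H)$. For every strategy $\pi$ and every $T$ with $j<T\le H$,*

$$F_T(\mu)\ge\inf_{t>j}F_t(\pi)-3\cdot2^{-j}.\tag{8}$$

**Why no value characterization is needed.** As $j$ grows, the infimum in (8) converges to $J(\pi)$ by the definition of a lower limit.

### 4.2 Earlier Actions Are Eventually Forgotten

Write $\|B\|=\max_{a,b}|B_{ab}|$ and $c=1+4\|B\|/(1-\alpha)$.

**Lemma 2 (Forgetting).** *Let $0\le s<T$. If two words $w,w'$ agree at positions $s+1,\dots,T$, then*

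$$f_T(w')\ge f_T(w)-c\,s\,T^{-\alpha}.\tag{9}$$

### 4.3 The Block Strategy Is Optimal

**Theorem 3 (Long-run optimality).** *The strategy $\pi^\star$ satisfies $J(\pi^\star)=V$. Its action in each round is determined by a finite computation and finitely many fair bits.*

In particular, this one strategy achieves $J\ge V-\varepsilon_\infty$ for every tolerance $\varepsilon_\infty\ge0$.

**Why the construction works.** Suppose that $\tau_k<T\le\tau_{k+1}$. By Lemma 2, a switch made at $\tau_{k-1}$ or earlier costs $o(1)$ at horizon $T$. A switch made at $\tau_{k+1}$ or later has not yet taken effect. Only a switch at $\tau_k$ matters, and its probability is the reciprocal of the block size.

### 4.4 The Original Construction Follows from the Same Lemmas

Theorem 3 does not depend on this subsection. We include it because Anonymous (2026) states the result for a particular strategy, which we now describe.

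Fix a rational $\varepsilon_\infty\in[0,1)$ and let $\varepsilon_j=\min\{1/2,\ \varepsilon_\infty+1/(j+1)\}$. For each $j\ge1$, a deterministic planner supplies a law $\mu_j$ with dyadic probabilities on words of length $2^{j^2}$. This law is required to maximize, to within $\varepsilon_j$, the score

$$\Phi_j(\mu)=\min\Big\{1,\ \min_{1\le T\le2^{j^2}}\big(F_T(\mu)+j/T\big)\Big\}.\tag{10}$$

This is the requirement enforced by the stopping test of that paper's planner, Certified Continuation Planning.

At round $2^j$, an independent coin triggers a *refresh* with probability $\varrho_j$. These probabilities are computable powers of $1/2$, with $\varrho_1=1$ and $\varrho_j=\Theta(1/(j\sqrt{\log j}))$. At a refresh, the strategy draws an independent word from $\mu_j$ and follows it from position $2^j$ until the next refresh. It plays a fixed action whenever it has no word or its word has ended.

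**Proposition 4 (Sparse refresh).** *A terminating planner meeting this requirement exists. With any such planner, the strategy uses finite computation and finitely many fair bits in each round, and satisfies $J\ge V-\varepsilon_\infty$.*

## 5 Discussion and Conclusion

The table shows what replaces each part of the original proof.

| Anonymous (2026) | Proof of Theorem 3 |
|---|---|
| Deficit budgets and value characterization (Proposition 1) | The definition of $\liminf$ |
| Count-flow program, perturbation, policy rounding and certificates (Theorem 2) | One rounding step (Lemma 1) |
| Softmax stability and shared suffixes (Lemmas 12–13) | A ratio bound (Lemma 2) |
| Balance between expiry and recovery (Lemma 14) | $\Pr(K_j=k)=2^{-j}$ |
| Errors weighted by the law of the last refresh (Proposition 15) | Only plan $j-1$ or plan $j$ can be in use |

Beyond the reduction (4) to computable payoffs of words, the form of Hedge enters only through Lemma 2.

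**Limitations.** Like the original theorem, Theorem 3 asserts computability and gives no running-time bound. Exhaustive search over the horizons (6) is far more expensive than the original planner. That planner's devices for saving work, including compressed verification, are separate contributions which we neither use nor reprove.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Proof of Lemma 1: Finite Planning

*Proof.* Let $\nu$ be the law of the strategist's first $H$ actions under $\pi$. By (4), its score is at least $\inf_{t>j}F_t(\pi)$.

Form a list with $\lfloor D\nu(w)\rfloor$ copies of each word $w$, and pad it arbitrarily to length $D$. This list gives each $w$ probability at least $\nu(w)-1/D$. Since $0\le f_T\le1$, replacing $\nu$ by the list lowers each $F_T$, and hence the score, by at most $m^H/D\le2^{-j}$. The search examines this list, and selecting by approximate scores loses at most a further $2\cdot2^{-j}$. □

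### A.2 Proof of Lemma 2: Forgetting

*Proof.* Let $s<t\le T$. Corresponding exponents in (1) for the two words differ by at most $\delta_t=2\|B\|s\,t^{-\alpha}$. The numerator and the denominator therefore each change by a factor between $e^{-\delta_t}$ and $e^{\delta_t}$, so

$$p_t^{w'}(b)\ge e^{-2\delta_t}p_t^w(b)\ge(1-2\delta_t)\,p_t^w(b).$$

Since $w'[t]=w[t]$ and payoffs lie in $[0,1]$, the round-$t$ reward in (3) falls by at most $2\delta_t$. Each of the first $s$ rewards falls by at most 1. Using $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}/(1-\alpha)$, we obtain

$$f_T(w)-f_T(w')\le\frac sT+\frac{4\|B\|s}{1-\alpha}\,T^{-\alpha}\le c\,s\,T^{-\alpha}.\qquad\square$$

### A.3 Proof of Theorem 3: Long-Run Optimality

*Proof.* **Optimality.** Fix a strategy $\pi$ and a horizon $T>\tau_2$. Define $k\ge2$ and $j\ge1$ by

$$\tau_k<T\le\tau_{k+1},\qquad 2^j\le k<2^{j+1}.$$

Condition on the indices $K_0,K_1,\dots$, which does not change the laws of the words. The word in use at round $T$ is $W_i$, where $i$ is the largest index with $K_i\le k$. Since $K_{j-1}<k<K_{j+1}$, we have $i\in\{j-1,j\}$.

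Suppose that $K_j\ne k$. Then $K_i\le k-1$, so the actual play agrees with $W_i$ in rounds $\tau_{k-1}+1,\dots,T$. We also have $i<T\le H_i$, as noted after (7). By Lemma 2 and then Lemma 1, the conditional expectation of $f_T(a_1\cdots a_T)$ is at least

$$x=\inf_{t\ge j}F_t(\pi)-6\cdot2^{-j}-c\,\tau_{k-1}\tau_k^{-\alpha}.$$

The remaining event $K_j=k$ has probability $2^{-j}$. Since $f_T\ge0$ and $x\le1$, identity (4) gives

$$F_T(\pi^\star)\ \ge\ (1-2^{-j})\,x\ \ge\ \inf_{t\ge j}F_t(\pi)-7\cdot2^{-j}-c\,2^{-(\alpha k-1)(k-1)!}.$$

As $T\to\infty$, both $k$ and $j$ tend to infinity, and the right side tends to $J(\pi)$. Thus $J(\pi^\star)\ge J(\pi)$ for every $\pi$.

**Computability and admissibility.** The first $t$ actions are determined by the pairs $(K_j,W_j)$ with $j\le t$. Drawing $K_j$ takes $j$ fair bits. Drawing $W_j$ takes one finite search and $mH_j+j$ fair bits.

To put $\pi^\star$ in behavioral form, draw $a_t$ from its conditional law given $a_1,\dots,a_{t-1}$. This preserves the law of the action sequence and hence, by (4), every $F_T$. Therefore $J(\pi^\star)\le V$, and equality follows. □

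### A.4 Proof of Proposition 4: Sparse Refresh

*Proof.* **Finite computation.** The score $\Phi_j$ is computable on lists, and it falls by at most $\delta$ if each $F_T$ does. Run the search of Section 3.1 with this score, $H=2^{j^2}$, lists of length $2^{mH+r}$, and accuracy $2^{-r}$. The rounding argument of Section A.1 applies to any law $\nu$, so the output is within $3\cdot2^{-r}$ of optimal. Choosing $r$ with $3\cdot2^{-r}\le\varepsilon_j$ gives a terminating planner. With any terminating planner, each round involves finitely many planner calls and dyadic draws.

**Quality of the plans.** Fix $\pi$, and let $\nu$ be the law of its first $2^{j^2}$ actions. The terms of (10) with $T\le j$ are at least 1, so $\Phi_j(\nu)\ge\inf_{t>j}F_t(\pi)$. Hence

$$F_T(\mu_j)\ge\inf_{t>j}F_t(\pi)-\varepsilon_j-j/T\qquad(T\le2^{j^2}).\tag{11}$$

**The last refresh.** Let $2^k\le T<2^{k+1}$ with $k$ large. Uniformly over $\sqrt k<j\le k$, we have $\varrho_j=\Theta(1/(j\sqrt{\log k}))$. Harmonic sums then give

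$$\sum_{\sqrt k<j\le\alpha k/2}\varrho_j=\Theta\big(\sqrt{\log k}\big),\qquad\sum_{\alpha k/2<j\le k}\varrho_j=O\big(1/\sqrt{\log k}\big).$$

By independence, the probability of no refresh in the first range is at most $\exp(-\Theta(\sqrt{\log k}))$. By the union bound, the probability of a refresh in the second range is $o(1)$. So with probability $1-o(1)$, the last refresh up to round $T$ has an index $j$ with $\sqrt k<j\le\alpha k/2$.

On this event the word has length $2^{j^2}\ge2^{k+1}>T$, and it has been followed since round $2^j\le T^{\alpha/2}$. Given the coins, its law is still $\mu_j$. By Lemma 2 and (11), the conditional expectation of $f_T(a_1\cdots a_T)$ is at least

$$\inf_{t>\sqrt k}F_t(\pi)-\varepsilon_\infty-\frac1{\sqrt k}-\frac kT-c\,T^{-\alpha/2}=J(\pi)-\varepsilon_\infty-o(1).$$

Payoffs are nonnegative on the complementary event. Taking the lower limit in $T$ and then the supremum over $\pi$ gives $J\ge V-\varepsilon_\infty$. □
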